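\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{On a single energy inequality for the inertial under-relaxed\\ hybrid proximal extragradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorems of Alves and Marcavillaca on the weak convergence and the pointwise and ergodic iteration-complexity of the inertial under-relaxed hybrid proximal extragradient (HPE) method. All three follow from one telescoping inequality, for an energy defined as the maximum of a sum of two squares over a line segment. Every constant is at least as good as the original one. The first two theorems no longer require monotone extrapolation parameters, and the third no longer requires constant ones.
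\end{abstract}

\section*{Introduction}

The HPE method of Solodov and Svaiter \cite{SS} is an inexact proximal point (PP) method with a transparent analysis: the squared distance to a solution drops at each step by an amount that controls the residuals. Extrapolation, added to the PP method by Alvarez and Attouch \cite{AA}, destroys this monotonicity. The usual substitute is a second-order difference inequality, from which boundedness, summability and convergence are recovered one after another.

Alves and Marcavillaca \cite{AM} followed that route for an HPE method with extrapolation and under-relaxation. Their main result has three parts: weak convergence, a pointwise $\mathcal O(1/\sqrt k)$ rate and an ergodic $\mathcal O(1/k)$ rate \cite[Theorems 2.5, 2.7 and 2.8]{AM}. In this paper we prove all three by restoring the one-step argument. We exhibit an energy that starts at the squared distance to a solution, always dominates that squared distance, and drops at each step by an amount that controls the residuals.

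Section \ref{sec:pre} reviews the earlier proofs, says what is simplified, and fixes notation. Section \ref{sec:alg} contains the energy inequality (Proposition \ref{pr:energy}) and its consequences, Theorems \ref{th:wc} (weak convergence), \ref{th:pic} and \ref{th:erg} (iteration-complexity). Section \ref{sec:cr} has some final comments.

\section{Preliminaries, earlier proofs and notation}\label{sec:pre}

\subsection{The problem}

Throughout, $T$ is a maximal monotone operator on a real Hilbert space $\HH$, and we seek a solution of
\begin{equation}\label{eq:mip}
0\in T(z).
\end{equation}
The closed convex set $T^{-1}(0)$ is assumed to be nonempty.

\subsection{The Alvarez--Attouch argument}\label{subsec:aa}

Let $z_k$ be the iterates, $\alpha_k\in[0,\alpha]$ the extrapolation parameters and $z^*$ a solution. Following \cite{AA}, the proof in \cite{AM} uses an energy of the form
\[
\norm{z_k-z^*}^2-\alpha_{k-1}\norm{z_{k-1}-z^*}^2+\gamma_k\norm{z_k-z_{k-1}}^2,
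\]
and has four stages.
\begin{itemize}
\item[(S1)] The energy is shown to decrease, using that $\{\alpha_k\}$ is nondecreasing.
\item[(S2)] Because of its negative term, the energy is bounded from below by a further recursion.
\item[(S3)] A lemma on second-order difference inequalities, proved by summing positive parts of increments, gives convergence of $\norm{z_k-z^*}$ and summability of the squared residuals.
\item[(S4)] For the ergodic rate, the difference inequality is derived again around the ergodic mean. The result is bounded using two auxiliary sequences and five distance estimates.
\end{itemize}
Stages (S1)--(S3) reappear in \cite{AEGM}. The most economical version we know is that of Maul\'en, Fierro and Peypouquet \cite[Theorem 4]{MFP}, for Krasnoselskii--Mann iterations; see also \cite{CP}. It settles (S2) by contradiction, retains the positive-part argument of (S3), and does not treat ergodic rates. Attouch and Cabot \cite{AC} allow nonmonotone $\{\alpha_k\}$, by means of weights built from series of products of the $\alpha_k$.

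\subsection{Energies centered at an extrapolated point}

For constant inertia, the point $y_k=z_k+\frac{\alpha}{1-\alpha}(z_k-z_{k-1})$ is a familiar change of variables, used for instance for the heavy-ball method in \cite{GFJ}. Morin, Banert and Giselsson \cite[Lemma 3.1 and Corollary 4.1]{MBG} analyze forward-backward methods with an energy which, for the exact unrelaxed PP method with constant inertia, has the form $\norm{y_k-z^*}^2+c\norm{z_k-z_{k-1}}^2$. This is the closest antecedent of our energy. We take $y_k$ and this form of sum of squares from these works.

\subsection{The contribution of this work}

The step we have not seen elsewhere is to \emph{maximize the sum of squares over the segment from $z_k$ to $y_k$}. It has the following effects.
\begin{itemize}
\item[(i)] Stage (S1) becomes one quadratic identity and convexity. The parameter $\alpha_k$ only selects a point of the segment, so no coefficient depends on $k$.
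\item[(ii)] Stages (S2) and (S3) disappear. By its definition, the energy is at least $\norm{z_k-z^*}^2$, and the difference vanishes with $z_k-z_{k-1}$.
\item[(iii)] The second derivation and the auxiliary sequences of (S4) disappear. We keep the nonnegative term supplied by the monotonicity of $T$, so the same inequality also bounds the ergodic error.
\end{itemize}

\subsection{Notation and basics on $\varepsilon$-enlargements}

We write $G(T)$ for the graph of $T$ and $[x,y]$ for the segment joining $x$ and $y$. For $\varepsilon\ge0$, the enlargement $T^\varepsilon$ of \cite{BIS} is defined by
\begin{equation}\label{eq:enl}
v'\in T^\varepsilon(z')\iff \varepsilon+\inner{z'-z}{v'-v}\ge0\quad\forall (z,v)\in G(T).
\end{equation}
Given $\lambda_j>0$ and $v_j\in T^{\varepsilon_j}(\tilde z_j)$ for $j\ge1$, let $\Lambda_k:=\sum_{j=1}^k\lambda_j$ and define the \emph{ergodic sequences}
\[
\tilde z_k^a:=\frac1{\Lambda_k}\sum_{j=1}^k\lambda_j\tilde z_j,\qquad
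v_k^a:=\frac1{\Lambda_k}\sum_{j=1}^k\lambda_jv_j,\qquad
\varepsilon_k^a:=\frac1{\Lambda_k}\sum_{j=1}^k\lambda_j\big(\varepsilon_j+\inner{\tilde z_j-\tilde z_k^a}{v_j-v_k^a}\big).
\]
Expanding around the means gives, for all $z,v\in\HH$,
\begin{equation}\label{eq:mean}
\varepsilon_k^a+\inner{\tilde z_k^a-z}{v_k^a-v}=\frac1{\Lambda_k}\sum_{j=1}^k\lambda_j\big(\varepsilon_j+\inner{\tilde z_j-z}{v_j-v}\big).
\end{equation}
Both parts of the next lemma are standard; (b) is the transportation formula of \cite{BSS}.

\begin{lemma}\label{lm:enl}
\emph{(a)} If $v_j\to0$ and $\varepsilon_j\to0$, then every weak sequential cluster point $\bar z$ of $\{\tilde z_j\}$ solves \eqref{eq:mip}.
\emph{(b)} For all $k\geq1$, we have $\varepsilon_k^a\ge0$ and $v_k^a\in T^{\varepsilon_k^a}(\tilde z_k^a)$.
\end{lemma}
\begin{proof}
(a) In the limit, \eqref{eq:enl} gives $\inner{\bar z-z}{0-v}\ge0$ for all $(z,v)\in G(T)$, and $T$ is maximal.

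(b) The right side of \eqref{eq:mean} is nonnegative on $G(T)$, so only the sign of $\varepsilon_k^a$ is in question. If $\varepsilon_k^a<0$, maximality puts $(\tilde z_k^a,v_k^a)$ in $G(T)$, and using this pair in \eqref{eq:mean} gives $\varepsilon_k^a\ge0$, a contradiction.
\end{proof}

\section{A one-step analysis of the inertial under-relaxed HPE method}\label{sec:alg}

The method under study is \cite[Algorithm 1]{AM}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
{\bf Algorithm 1 (Alves--Marcavillaca).}

\smallskip
{\bf Input:} $z_0=z_{-1}\in\HH$, $\alpha,\sigma\in[0,1[$ and $\tau\in\,]0,1]$. For $k=1,2,\dots$:
\begin{itemize}
\item[{\bf 1:}] Pick $\alpha_{k-1}\in[0,\alpha]$ and set $w_{k-1}:=z_{k-1}+\alpha_{k-1}(z_{k-1}-z_{k-2})$.
\item[{\bf 2:}] Obtain $\lambda_k>0$, $\varepsilon_k\ge0$ and $\tilde z_k,v_k\in\HH$ with
\begin{equation}\label{eq:err}
v_k\in T^{\varepsilon_k}(\tilde z_k),\qquad
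\norm{\lambda_kv_k+\tilde z_k-w_{k-1}}^2+2\lambda_k\varepsilon_k\le\sigma^2\norm{\tilde z_k-w_{k-1}}^2.
\end{equation}
\item[{\bf 3:}] Set $z_k:=w_{k-1}-\tau\lambda_kv_k$.
\end{itemize}
\end{minipage}}
\medskip

Define the constants
\begin{equation}\label{eq:const}
\eta:=\frac{2}{(1+\sigma)\tau}-1>0,\qquad
q:=\eta(1-\alpha)^2-\alpha(1+\alpha),\qquad
\kappa:=\frac{q}{\eta(1-\alpha)^2}.
\end{equation}

\noindent{\bf Assumption (B):} $q>0$; equivalently, $\kappa\in\,]0,1]$.

\medskip
\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] The number $q=(\eta-1)\alpha^2-(1+2\eta)\alpha+\eta$ is the one denoted by $q(\alpha)$ in \cite{AM}.
\item[(ii)] Assumption (A) of \cite{AM} implies (B). Indeed, (A) requires that $\{\alpha_k\}$ be nondecreasing and that
\[
\tau=\frac{2(\beta'-1)^2}{(1+\sigma)\,[2(\beta'-1)^2+3\beta'-1]}
\]
for a certain $\beta'\in\,]\alpha,1[$. Substituting in \eqref{eq:const} gives
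$\eta=\frac{\beta'(1+\beta')}{(1-\beta')^2}>\frac{\alpha(1+\alpha)}{(1-\alpha)^2}$, that is, $q>0$.
\end{itemize}

Fix any $z^*\in T^{-1}(0)$. Replacing $T$ by $T(\cdot+z^*)$ and subtracting $z^*$ from $z_k$, $w_k$ and $\tilde z_k$ preserves Algorithm 1. Thus, \emph{in the next two propositions and in all proofs of this section, we take $z^*=0$}. For $k\ge1$, put
\[
s_k:=\tau(1-\tau)\norm{\lambda_kv_k}^2+\tau(1-\sigma^2)\norm{\tilde z_k-w_{k-1}}^2,\qquad
e_k:=2\tau\lambda_k\big(\varepsilon_k+\inner{\tilde z_k}{v_k}\big).
\]
Clearly $s_k\geq0$, and $e_k\ge0$ by \eqref{eq:enl}, since $(0,0)\in G(T)$.

The first proposition does not involve inertia. It is the usual estimate for a relaxed HPE step, due in essence to Solodov and Svaiter; compare \cite{SS} and \cite[Lemma A.1 and Proposition 2.1]{AM}.

\begin{proposition}\label{pr:step}
For all $k\ge1$:
\begin{itemize}
\item[\emph{(a)}] $\norm{z_k}^2+s_k+e_k\le\norm{w_{k-1}}^2$;
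\item[\emph{(b)}] $(1-\sigma^2)\norm{\tilde z_k-w_{k-1}}^2\le\norm{w_{k-1}}^2$;
\item[\emph{(c)}] $\eta\norm{z_k-w_{k-1}}^2=\eta\tau^2\norm{\lambda_kv_k}^2\le s_k$ and $2\tau(1-\sigma^2)\lambda_k\varepsilon_k\le\sigma^2s_k$.
\end{itemize}
\end{proposition}
\begin{proof}
With the square expanded, the inequality in \eqref{eq:err} reads
\[
\norm{\lambda_kv_k}^2+(1-\sigma^2)\norm{\tilde z_k-w_{k-1}}^2+e_k/\tau\le2\inner{w_{k-1}}{\lambda_kv_k}.
\]
By Step 3, the right side equals $(\norm{w_{k-1}}^2-\norm{z_k}^2)/\tau+\tau\norm{\lambda_kv_k}^2$, which gives (a). It is also at most $\norm{w_{k-1}}^2+\norm{\lambda_kv_k}^2$, which gives (b). Next, \eqref{eq:err} implies $\norm{\lambda_kv_k}\le(1+\sigma)\norm{\tilde z_k-w_{k-1}}$, so
\[
s_k\ge\tau\Big(1-\tau+\frac{1-\sigma}{1+\sigma}\Big)\norm{\lambda_kv_k}^2=\eta\tau^2\norm{\lambda_kv_k}^2.
\]
The last claim follows from $2\lambda_k\varepsilon_k\le\sigma^2\norm{\tilde z_k-w_{k-1}}^2$.
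\end{proof}

We now define the energy. For $k\ge0$, let
\[
y_k:=z_k+\frac{\alpha}{1-\alpha}(z_k-z_{k-1}),\qquad
f_k(y):=\norm{y}^2+\norm{y-z_k}^2,
\]
\begin{equation}\label{eq:E}
E_k:=\max_{y\in[z_k,y_k]}f_k(y)=\max\big\{\norm{z_k}^2,\;f_k(y_k)\big\}.
\end{equation}
The two maxima agree because $f_k$ is convex. The segment has a simple meaning: it is the set of points at which the iterates could come to rest if, from step $k$ on, they moved by inertia alone.

\begin{proposition}[energy inequality]\label{pr:energy}
Under Assumption \emph{(B)}, $E_k+\kappa s_k+e_k\le E_{k-1}$ for all $k\ge1$. Consequently,
\begin{equation}\label{eq:main}
\max\big\{\norm{z_k}^2,\norm{w_k}^2\big\}+\sum_{j=1}^k(\kappa s_j+e_j)\le\norm{z_0}^2\qquad\forall k\ge0.
\end{equation}
\end{proposition}
\begin{proof}
Let $x:=z_{k-1}$, and define $a,b\in\HH$ by $w_{k-1}=x+(1-\alpha)a$ and $z_k=x+(1-\alpha)b$. Then $y_k=x+b$ and $y_k-z_k=\alpha b$, so that
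\begin{align*}
f_k(y_k)-f_{k-1}(x+a)&=2\inner{x}{b-a}+(1+\alpha^2)\norm b^2-2\norm a^2\\
&=\frac{\norm{z_k}^2-\norm{w_{k-1}}^2}{1-\alpha}+(1+\alpha)\big(\alpha\norm b^2-\norm a^2\big).
\end{align*}
Since $0\le\alpha_{k-1}\le\alpha$, the point $x+a$ lies in $[z_{k-1},y_{k-1}]$, whence $f_{k-1}(x+a)\le E_{k-1}$. Moreover,
\[
(1-\alpha)\big(\alpha\norm b^2-\norm a^2\big)=\alpha\norm{b-a}^2-\norm{a-\alpha b}^2\le\frac{\alpha}{(1-\alpha)^2}\norm{z_k-w_{k-1}}^2.
\]
Proposition \ref{pr:step}(a) and (c) therefore give
\begin{equation}\label{eq:far}
(1-\alpha)\big(f_k(y_k)-E_{k-1}\big)\le-s_k-e_k+\frac{\alpha(1+\alpha)}{\eta(1-\alpha)^2}\,s_k=-(\kappa s_k+e_k).
\end{equation}
As the right side is nonpositive, $f_k(y_k)\le E_{k-1}-(\kappa s_k+e_k)$. At the other endpoint, $z_k=\alpha z_{k-1}+(1-\alpha)y_k$, so convexity and \eqref{eq:far} yield
\[
\norm{z_k}^2\le\alpha E_{k-1}+(1-\alpha)f_k(y_k)\le E_{k-1}-(\kappa s_k+e_k).
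\]
This proves the first claim. Summing it gives \eqref{eq:main}, because $E_0=\norm{z_0}^2$ and $z_k,w_k\in[z_k,y_k]$.
\end{proof}

The three theorems now follow much as they do without inertia.

\begin{theorem}[weak convergence of Algorithm 1]\label{th:wc}
Under Assumption \emph{(B)}, for every $z^*\in T^{-1}(0)$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^k\norm{z_j-z_{j-1}}^2\le\frac{\norm{z_0-z^*}^2}{q}\qquad\forall k\ge1.
\end{equation}
If also $\lambda_k\ge\underline\lambda>0$ for all $k$, then $\{z_k\}$ converges weakly to a solution of \eqref{eq:mip}.
\end{theorem}
\begin{proof}
Let $D$ be the square root of the sum in \eqref{eq:sum}. By Step 1 and Proposition \ref{pr:step}(c),
\[
\norm{z_j-z_{j-1}}\le\alpha\norm{z_{j-1}-z_{j-2}}+\sqrt{s_j/\eta}.
\]
The triangle inequality in $\mathbb R^k$, together with $z_0=z_{-1}$ and \eqref{eq:main}, gives $D\le\alpha D+\norm{z_0}/\sqrt{\eta\kappa}$. This is \eqref{eq:sum}, since $\eta\kappa(1-\alpha)^2=q$.

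In particular $y_k-z_k\to0$. As $\{z_k\}$ is bounded, \eqref{eq:E} shows that $E_k-\norm{z_k}^2\to0$. Since $\{E_k\}$ is nonincreasing and nonnegative, $\norm{z_k-z^*}$ converges, and $z^*$ was an arbitrary solution. Finally, $s_k\to0$ by \eqref{eq:main}. By the definition of $s_k$ and Proposition \ref{pr:step}(c), it follows that $\tilde z_k-z_k$, $v_k$ and $\varepsilon_k$ all tend to zero. Lemma \ref{lm:enl}(a) and Opial's Lemma \ref{lm:opial} finish the proof.
\end{proof}

\noindent{\bf Remark.} This contains \cite[Theorem 2.5]{AM}, which assumes (A) and has $2/((1-\alpha)q)$ in place of $1/q$. For nondecreasing parameters, a bound of the form \eqref{eq:sum} appears in the proof of \cite[Theorem 4]{MFP}.

\medskip
From now on, $d_0$ is the distance from $z_0$ to $T^{-1}(0)$. In the proofs we choose $z^*$ to be the solution nearest to $z_0$, so that $\norm{z_0}=d_0$.

\begin{theorem}[pointwise $\mathcal O(1/\sqrt k)$ rate of Algorithm 1]\label{th:pic}
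Suppose that \emph{(B)} holds and $\lambda_k\ge\underline\lambda>0$ for all $k$. For each $k\ge1$, some $i\in\{1,\dots,k\}$ satisfies
\[
v_i\in T^{\varepsilon_i}(\tilde z_i),\qquad
\norm{v_i}\le\frac{d_0}{\underline\lambda\tau\sqrt{\eta\kappa k}},\qquad
\varepsilon_i\le\frac{\sigma^2d_0^2}{2(1-\sigma^2)\underline\lambda\tau\kappa k}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:main}, $s_i\le d_0^2/(\kappa k)$ for some $i\le k$. Apply Proposition \ref{pr:step}(c).
\end{proof}

\noindent{\bf Remark.} The bounds of \cite[Theorem 2.7]{AM} are obtained from these by enlarging $\sigma^2$ to $\sigma$ in the last numerator, and $1/\kappa$ to
\begin{equation}\label{eq:C}
C:=1+\frac{2\alpha(1+\alpha)}{(1-\alpha)^2q}\;\ge\;1+\frac{\alpha(1+\alpha)}{q}=\frac1\kappa.
\end{equation}

\begin{theorem}[ergodic $\mathcal O(1/k)$ rate of Algorithm 1]\label{th:erg}
Suppose that \emph{(B)} holds, $\{\alpha_k\}$ is nondecreasing and $\lambda_k\ge\underline\lambda>0$ for all $k$. Put $m:=1+\alpha-\alpha_0$. Then, for all $k\ge1$,
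\[
v_k^a\in T^{\varepsilon_k^a}(\tilde z_k^a),\qquad
\norm{v_k^a}\le\frac{2m\,d_0}{\underline\lambda\tau k},\qquad
\varepsilon_k^a\le\frac{d_0^2}{\underline\lambda\tau k}\left(\frac12+2m+\frac{2m}{\sqrt{1-\sigma^2}}\right).
\]
\end{theorem}
\begin{proof}
The inclusion is Lemma \ref{lm:enl}(b). Summing $\tau\lambda_jv_j=z_{j-1}-z_j+\alpha_{j-1}(z_{j-1}-z_{j-2})$ gives
\[
\tau\Lambda_kv_k^a=(1-\alpha_0)z_0-z_k+\alpha_{k-1}z_{k-1}-\sum_{j=1}^{k-1}(\alpha_j-\alpha_{j-1})z_{j-1}.
\]
By \eqref{eq:main}, every $z_j$ and $w_j$ has norm at most $d_0$. Hence
\[
\tau\Lambda_k\norm{v_k^a}\le2(1+\alpha_{k-1}-\alpha_0)d_0\le2m\,d_0.
\]
By Proposition \ref{pr:step}(b), every $\tilde z_j$, and thus $\tilde z_k^a$, has norm at most $(1+1/\sqrt{1-\sigma^2})d_0$. Now \eqref{eq:mean} with $z=v=0$, and \eqref{eq:main} once more, give
\[
\tau\Lambda_k\varepsilon_k^a=\frac12\sum_{j=1}^ke_j-\inner{\tilde z_k^a}{\tau\Lambda_kv_k^a}
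\le\frac{d_0^2}2+2m\Big(1+\frac1{\sqrt{1-\sigma^2}}\Big)d_0^2.
\]
It remains to use $\Lambda_k\ge\underline\lambda k$.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] Theorem 2.8 of \cite{AM} assumes (A) and $\alpha_k\equiv\alpha$, so that $m=1$. With $C\ge1$ as in \eqref{eq:C}, its bounds are
\[
\norm{v_k^a}\le\frac{2(1+\alpha)\sqrt C\,d_0}{\underline\lambda\tau k},\qquad
\varepsilon_k^a\le\frac{2\sqrt2\,C\,d_0^2}{\underline\lambda\tau k}
\left(1+\frac{\sigma}{\sqrt{(1-\sigma^2)\tau}}+\sqrt{4+\frac{(1-\tau)^2}{\eta\tau^2}}\right).
\]
The first is immediate from Theorem \ref{th:erg}. The second follows as well, because $\tau\le1$ and because $1\le\sigma+\sqrt{1-\sigma^2}$ gives
\[
\frac52+\frac2{\sqrt{1-\sigma^2}}\le\frac92+\frac{2\sigma}{\sqrt{1-\sigma^2}}\le2\sqrt2\Big(3+\frac{\sigma}{\sqrt{1-\sigma^2}}\Big).
\]
\item[(ii)] For fixed $\sigma$ and $\tau$, the constant $C$ tends to infinity as $\alpha$ approaches the threshold $q=0$. The constants in Theorem \ref{th:erg} stay bounded.
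\item[(iii)] Without inertia and relaxation, the pointwise and ergodic rates are due to Monteiro and Svaiter \cite{MS}, as is the use of the transportation formula to obtain the latter.
\end{itemize}

\section{Concluding remarks}\label{sec:cr}

Theorems 2.5, 2.7 and 2.8 of \cite{AM} have been derived from Proposition \ref{pr:energy}, under weaker hypotheses and with no loss in any constant. The conditional convergence result \cite[Theorem 2.4]{AM}, an intermediate step there, is neither used nor reproved. The results of \cite{AM} on the inertial PP, Tseng and forward-backward methods are the three theorems applied to particular instances of Algorithm 1, so they inherit the same improvements.

The proof of Proposition \ref{pr:energy} uses the HPE step only through $\norm{z_k}^2+s_k+e_k\le\norm{w_{k-1}}^2$, with $s_k\ge\eta\norm{z_k-w_{k-1}}^2$ and $e_k\geq0$. It therefore applies unchanged to any other step satisfying these inequalities, such as a relaxed projection onto a half-space containing the solutions.

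\appendix
\section{An auxiliary result}

\begin{lemma}[Opial \cite{O}]\label{lm:opial}
Let $S\subset\HH$ be nonempty. Suppose that $\norm{z_k-p}$ converges for each $p\in S$, and that $S$ contains all weak sequential cluster points of $\{z_k\}$. Then $\{z_k\}$ has a weak limit in $S$.
\end{lemma}
\begin{proof}
The sequence is bounded, so it suffices to show that any two cluster points $p,p'$ coincide. Since $\norm{z_k-p}^2-\norm{z_k-p'}^2$ converges, so does $\inner{z_k}{p-p'}$. Its limit equals both $\inner{p}{p-p'}$ and $\inner{p'}{p-p'}$, whence $p=p'$.
\end{proof}

\end{document}
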